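# SBS: Steering a Flow Map at Cube-Root Cost via Shifted Bootstrap Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Guiding a pretrained diffusion model toward a design goal usually means calling a large network at every denoising step. The Bootstrap Flow-Map Tree of Ji et al. (2026) shows that an *unguided* trajectory is far cheaper: one function evaluation (NFE) of a stochastic flow map yields the whole path. That construction fails once a controller moves the state. We ask what a steered path costs, and determine the answer up to a constant factor.

We introduce **S**hifted **B**ootstrap **S**ampling (SBS). For a prior with a Lipschitz denoiser, SBS simulates any feedback control of total length $L\ge2$ to total variation error $\epsilon$ with $O\big((L^2\log(L/\epsilon))^{1/3}\big)$ NFEs. The bound is independent of the dimension and of the number of steps, and grows as the cube root of the control energy. We prove a matching lower bound against every sampler, logarithm included. Even the final sample of a two-dimensional problem requires $\Omega(L^{2/3})$ NFEs. For bounded priors we also give an exact sampler whose cost is linear in $L$.

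## 1 Introduction

Designing a molecule or an image with a pretrained diffusion model often comes down to steering: a controller watches the noisy state and nudges it toward a goal. The controller may be a small classifier, a learned value head or a hand-written constraint. It is then cheap next to the generative network, and the relevant cost is the number of NFEs of that network.

Standard guided samplers call the network at least once per step. The general guarantees for samplers built on the denoiser grow with the dimension, even without a controller (Chen et al., 2026a,c). Stochastic flow maps do better, since they return a posterior sample in one call (Potaptchik et al., 2026; Holderrieth et al., 2026). The bootstrap sufficient statistic (BSS) scheme of Ji et al. (2026) turns this one sample, which we call the *anchor*, into an entire DDPM trajectory. However, BSS needs the anchor to remain a valid posterior sample along the path, and a nudge destroys this property. Drawing a new anchor after each nudge brings back one NFE per step. This raises the following question:

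> *One NFE buys an unsteered trajectory. How many NFEs does a steered trajectory cost?*

We answer it with SBS. The sampler draws an unsteered BSS path, adds the accumulated control, and accepts or rejects the result one block at a time. The likelihood ratio of a block depends only on how much the denoiser fluctuates along the direction of the control. This is a scalar quantity, and two denoiser calls estimate it without bias in any dimension.

> **Contributions**
>
> - **A Likelihood Ratio for Steered Paths:** We give an exact formula relating a steered path to a shifted BSS path (Proposition 2.1).
> - **Steering at Cube-Root Cost:** We bound the NFEs of SBS independently of the dimension and the schedule (Proposition 2.2).
> - **A Matching Lower Bound:** We show that no sampler improves on SBS by more than a constant factor in the worst case (Proposition 3.1).
> - **Exact Steering and Reward Alignment:** We obtain an exact online sampler for bounded priors (Proposition 2.3), and a dimension-free bound for value-guided alignment (Proposition 3.2).

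## 2 Methodology: SBS Framework

**Background:** Let $p$ be a prior on $\mathbb R^d$ with all exponential moments finite. We index noise levels by the signal-to-noise ratio, so time runs from pure noise at $t=0$ toward clean data. A noisy sample $\alpha X+\sigma G$, with $G$ standard Gaussian, is recorded as $t=\alpha^2/\sigma^2$ and $y=tX+\sqrt t\,G$. The posterior and the denoiser are

$$
\mu_{t,y}(dx)=\frac{e^{\langle y,x\rangle-t|x|^2/2}\,p(dx)}{Z_t(y)},\qquad m_t(y)=\int x\,\mu_{t,y}(dx)=\nabla\log Z_t(y).
$$

The exact DDPM transition from $(t,y)$ to time $t'>t$ is

$$
y'=y+(t'-t)X+\sqrt{t'-t}\;G,\qquad X\sim\mu_{t,y}. \tag{1}
$$

Let $\varphi_s$ be the density of $N(0,sI)$. Completing the square shows that $y'$ has density

$$
\varphi_{t'-t}(y'-y)\,Z_{t'}(y')/Z_t(y), \tag{2}
$$

and that $X\sim\mu_{t',y'}$ given $y'$. In these coordinates, BSS iterates (1) with fresh noise and the *same* anchor $X$.

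Fix a schedule $0=t_0<\dots<t_T$ and put $\Delta_k=t_{k+1}-t_k$. The **steered chain** starts at $y_0=0$. At step $k<T$, a controller chooses a *kick* $u_k=u_k(y_0,\dots,y_k)$, and $y_{k+1}$ is an exact DDPM transition from $(t_k,y_k+u_k)$. The final clean sample is drawn from $\mu_{t_T,y_T}$. The controller is an arbitrary measurable rule. It has **length at most $L$** if $\sum_k|u_k|\le L$ on every path.

One **NFE**, at any pair $(t,y)$ with $t\ge0$, returns a fresh sample from $\mu_{t,y}$ and a value $\hat m_t(y)$ with $|\hat m_t(y)-m_t(y)|\le\kappa$. A stochastic flow map supplies both. For the usual linear interpolant, its instantaneous velocity at the pure-noise end is an affine function of the posterior mean. The tolerance $\kappa$ also prevents a single real number from encoding the whole prior. We count only NFEs.

We assume that the denoiser is Lipschitz, with a known bound $\gamma$:

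$$
\nabla m_t(y)=\operatorname{Cov}(\mu_{t,y})\preceq\gamma(t)I\ \text{ for all }t,y,\qquad A:=\int_0^{t_T}\gamma(t)^2\,dt<\infty. \tag{3}
$$

For example:

- If $p$ is 1-strongly log-concave, the Brascamp–Lieb inequality gives $\gamma(t)=1/(1+t)$, so $A\le1$.
- If $p$ is a mixture of unit Gaussians with centers in a ball of radius $R$, then $\gamma(t)=(1+t)^{-1}+R^2(1+t)^{-2}$ works, so $A\le1+R^2+R^4/3$.
- If $p$ is a product measure on $[-1,1]^d$, then $\gamma=1$ works.

**Proposed Approach:** Since kicks invalidate the anchor, the first problem is the following.

> *Can we keep the old anchor through many kicks, and correct the error with a constant number of NFEs?*

Fix an integer $n$. Suppose $y_0,\dots,y_a$ have been accepted. We propose the next **block** as follows. Set $z_a=y_a+u_a$ and $U_a=0$, and draw one anchor $X\sim\mu_{t_a,z_a}$. For $k=a+1,a+2,\dots$, set

$$
z_k=z_{k-1}+\Delta_{k-1}X+\sqrt{\Delta_{k-1}}\,G_k,\qquad y_k=z_k+U_{k-1},\qquad U_k=U_{k-1}+u_k. \tag{4}
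$$

Thus $z$ is an unsteered BSS path, and $y$ is that path shifted by the kicks. The block ends at the first index $k=b>a$ for which

$$
k=T,\qquad\text{or}\qquad \sum_{a<j\le k}|u_j|>\frac Ln,\qquad\text{or}\qquad\int_{t_a}^{t_{k+1}}\gamma^2>\frac An. \tag{5}
$$

The polygon through $U_a,\dots,U_{b-1}$ has length $\ell\le L/n$. Parametrize it by arclength as $\Gamma(s)$, $0\le s<\ell$. Let $j(s)$ be the index of the kick being traversed at $s$, and let $\Gamma'(s)$ be that kick's unit direction. Define

$$
\xi(s)=\frac Ln\Big\langle\Gamma'(s),\ m_{t_b}\big(z_b+\Gamma(s)\big)-m_{t_{j(s)}}\big(z_{j(s)}+\Gamma(s)\big)\Big\rangle \tag{6}
$$

for $s<\ell$, and $\xi(s)=0$ for $\ell\le s\le L/n$. We write $\mathbb E_s$ for the average over $s$ uniform on $[0,L/n]$.

> **Proposition 2.1 (Likelihood Ratio of a Shifted Bootstrap Block).** Given $y_0,\dots,y_a$, let $Q$ be the law of the proposed block $(y_{a+1},\dots,y_b)$. Let $P$ be the law of the steered chain stopped by the same rule (5). Then
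> $$\frac{dP}{dQ}=\exp\big(\mathbb E_s\,\xi(s)\big).$$

Both denoiser values in (6) carry the same shift $\Gamma(s)$. Their difference therefore measures only the fluctuation of the denoiser over the block, which has order $\sqrt{A/n}$ in a given direction. So $\xi$ has order $L\sqrt A/n^{3/2}$, which explains the exponent $2/3$.

**Block Acceptance.** Let $\hat\xi$ be (6) computed with $\hat m$ and clipped to $[-1,1]$. Draw $J\sim\mathrm{Poisson}(2)$ and independent uniform points $s_1,\dots,s_J\in[0,L/n]$. Accept the block with probability

$$
\prod_{i=1}^J\frac{1+\hat\xi(s_i)}2. \tag{7}
$$

This is the first-order rejection rule of Chen et al. (2026a). After a rejection, we propose again from $a$. After an acceptance, we continue from $b$. On reaching $T$, we draw the clean sample with one more NFE. This completes the description of SBS.

> **Proposition 2.2 (Cost of SBS).** Assume (3), let the controller have length at most $L>0$, and let $\epsilon\in(0,1)$ and $\kappa\le\epsilon/(36L)$. Let $n$ be the least positive integer with $n^3\ge2L^2A\log(90n/\epsilon)$. Then the joint law of the path and clean sample produced by SBS is within total variation $\epsilon$ of the steered chain. The expected number of NFEs is at most
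> $$111\,n=O\bigg(1+\Big(L^2A\,\log\frac{2+L^2A}{\epsilon}\Big)^{1/3}\bigg).$$
> The controller is evaluated $O(T)$ times in expectation.

Replacing $p$ by $\mu_{t,y}$ gives the same guarantee for a steered rollout from any node of a search tree.

**Extension to Bounded and Discrete Priors.** Discrete data may have a large constant $A$, and some controllers, such as a human user, cannot be rewound after a rejection. A simpler sampler covers both cases.

Suppose $p$ is supported in a known compact set $\mathcal C$ of diameter $R$, and let $M(u)=\max_{x\in\mathcal C}\langle u,x\rangle$. Start with an anchor $X\sim p$. At kick $u_k$, keep the anchor with probability $e^{\langle u_k,X\rangle-M(u_k)}$, and otherwise redraw it from $\mu_{t_k,y_k+u_k}$. Then apply (1) from $y_k+u_k$ with the current anchor. Return the last anchor as the clean sample.

> **Proposition 2.3 (Exact Online Steering).** This sampler generates the steered chain and its clean sample exactly, using at most $1+RL$ NFEs in expectation. It needs neither (3) nor the denoiser.

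## 3 Results

**Task Overview and Baselines.** Our results are theoretical. The direct baseline draws a new anchor at every step and costs $T+1$ NFEs, which diverges as the schedule is refined. Proposition 2.2 removes the dependence on $T$. We now show that its rate is optimal.

**Lower Bound Setting:** A sampler knows the schedule and the controller, and learns about the prior only through NFEs. It may query any points, adaptively, with unlimited computation. It must succeed for every 1-strongly log-concave prior and every $\hat m$ within the tolerance. Its cost is its worst-case expected number of NFEs.

> **Proposition 3.1 (Optimality of SBS).** There are absolute constants $c,L_0>0$ such that the following hold for $L\ge L_0$. In each part, the schedule has $t_T=1$ and the kicks are deterministic, with length at most $L$.
>
> **(a)** Let $\epsilon\le1/8$ satisfy $\log(L/\epsilon)\le L^{2/5}$, and let $\kappa=(\epsilon/L)^2$. For some dimension, schedule and kicks, sampling the path within total variation $\epsilon$ costs at least $c\,(L^2\log(L/\epsilon))^{1/3}$.
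>
> **(b)** Let $d=2$ and $\kappa=\exp(-L^{2/3})$. For some schedule and kicks, sampling only the clean output within total variation $1/2$ costs at least $cL^{2/3}$.

The tolerance in (a) meets the requirement of Proposition 2.2. In the range of (a), the worst-case cost of a steered path is therefore

$$
\Theta\Big(\big(L^2\log(L/\epsilon)\big)^{1/3}\Big).
$$

**Dependence on Control Energy.** Let $K$ bound the energy $\sum_k|u_k|^2/(2\Delta_k)$. In continuous time, the expected energy is the KL divergence from the steered path law to the unsteered one. Cauchy–Schwarz allows $L=\sqrt{2t_TK}$, and the kicks in Proposition 3.1 have energy at most $L^2/3$. At $t_T=1$, in the corresponding range of parameters, the optimal cost is thus $\Theta\big((K\log(K/\epsilon))^{1/3}\big)$.

**Alignment Result:** The target of Ji et al. (2026) is $\pi^*\propto p\,e^{\beta r}$, with soft value $V_t(y)=\beta^{-1}\log\int e^{\beta r}d\mu_{t,y}$.

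> **Proposition 3.2 (Value-Guided Alignment).** Let $p$ be 1-strongly log-concave, let $r$ be 1-Lipschitz, and let $\beta\ge1$ and $\epsilon\in(0,1)$. Suppose the controller can evaluate $\nabla V_t$, and $\kappa\le c\,\epsilon/(\beta\log(2\beta/\epsilon))$ for a small absolute constant $c$. Then SBS samples $\pi^*$ within total variation $\epsilon$ using $O\big(\beta^{2/3}\log(2\beta/\epsilon)\big)$ expected NFEs, in every dimension.

**Limitations.** The savings do not apply when the control is computed by the generative network itself, as in classifier-free guidance. Assumption (3) is uniform over states, and its constant can be large for well-separated modes. The logarithm in the lower bound is proved for paths in high dimension. We do not know whether the final sample alone requires it, or whether the rate $L^{2/3}$ is attainable without rewinding the controller.

**Related Work**

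**Flow Maps for Search and Guidance.** Stochastic flow maps were developed by Potaptchik et al. (2026) and Holderrieth et al. (2026), whose guidance methods call the network at every step. Ji et al. (2026) use BSS to accelerate the tree sampler of Jain et al. (2025). Their single-NFE path is the case of zero control. Our coordinates are those of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The fact that shifting $y$ tilts the posterior linearly is also used by Moitra et al. (2026). We know of no earlier NFE bound for steered flow-map paths that is independent of both $T$ and $d$, and of no earlier lower bound for this task.

**Rejection Sampling for Diffusions.** Poisson acceptance rules come from exact simulation of diffusions (Beskos et al., 2006). Rule (7) and the use of clipping are due to Chen et al. (2026a), and Chen et al. (2026b) develop rejection on path space. These are the closest methods to ours. With score queries alone, Chen et al. (2026c) sample general unsteered distributions in $\widetilde O(\sqrt d)$ calls, matching a lower bound of Xun and Price (2026) under score error. Our new ingredients are the proposal (4) and the estimator (6), which together remove the dimension.

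**Quadrature Bounds and Lazy Resampling.** Proposition 3.1(b) adapts the hidden-bump argument for randomized integration (Bakhvalov, 1959), which Cao et al. (2021) used for Langevin dynamics. Part (a) adds hidden directions and a tail test to obtain the logarithm. The keep-or-redraw rule in Proposition 2.3 is the shrinking dartboard of Geulen et al. (2010). We combine it with BSS, so that only the kicks cause redraws.

**Conclusion.** A stochastic flow map pays for all the noise in a trajectory with one NFE. Steering adds a cost that grows as the cube root of the control energy, regardless of dimension and schedule. SBS attains this cost, and no sampler can do better in the worst case.

## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
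- Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.*, 2021.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.
- F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026b.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026c.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
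- P. Holderrieth et al. Diamond Maps: Efficient reward alignment via stochastic flow maps. arXiv:2602.05993, 2026.
- V. Jain, K. Sareen, M. Pedramfar, S. Ravanbakhsh. Diffusion Tree Sampling. arXiv:2506.20701, 2025.
- B. Ji, A. Sarkar, et al. BFMT: Enhancing search capabilities of tree sampler via Bootstrap Flow-Map Tree. arXiv:2607.02915, 2026.
- R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- P. Potaptchik et al. Meta Flow Maps enable scalable reward alignment. arXiv:2601.14430, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendix: Theoretical Derivations

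## A Proof of Proposition 2.1

Write $Z_k=Z_{t_k}$. The event $\{b=k\}$ is determined by $y_0,\dots,y_k$, so we compare densities on each such event. The change of variables $z_k=y_k-U_{k-1}$ preserves Lebesgue measure, because $U_{k-1}$ depends only on earlier states.

**Step 1: The two densities.** Under $Q$, the path $z$ is an unsteered chain. By (2), its density is

$$
\frac{Z_b(z_b)}{Z_a(z_a)}\prod_{k=a}^{b-1}\varphi_{\Delta_k}(z_{k+1}-z_k).
$$

Under $P$, step $k$ goes from $y_k+u_k=z_k+U_k$ to $y_{k+1}=z_{k+1}+U_k$. The density is therefore

$$
\prod_{k=a}^{b-1}\varphi_{\Delta_k}(z_{k+1}-z_k)\,\frac{Z_{k+1}(z_{k+1}+U_k)}{Z_k(z_k+U_k)}.
$$

**Step 2: The ratio.** The Gaussian factors cancel. Since $U_a=0$,

$$
\log\frac{dP}{dQ}=\log\frac{Z_b(z_b+U_{b-1})}{Z_b(z_b)}-\sum_{j=a+1}^{b-1}\log\frac{Z_j(z_j+U_j)}{Z_j(z_j+U_{j-1})}.
$$

Now use $\nabla\log Z_t=m_t$. The first term is $\int_0^\ell\langle\Gamma'(s),m_{t_b}(z_b+\Gamma(s))\rangle\,ds$. The $j$-th summand is the integral of $\langle\Gamma'(s),m_{t_j}(z_j+\Gamma(s))\rangle$ over $\{s:j(s)=j\}$. The total is $\mathbb E_s\xi(s)$. ∎

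## B Proof of Proposition 2.2

Put $\eta=L^2A/n^3$. The choice of $n$ gives $\eta\le1$ and $e^{-1/(2\eta)}\le\epsilon/(90n)$. In Steps 1 and 2, fix the history before a block.

**Step 1: The estimator is sub-Gaussian.** We claim that for every fixed $s\in[0,L/n]$ and every $\lambda\in\mathbb R$,

$$
\mathbb E_Q\,e^{\lambda\xi(s)}\le e^{|\lambda|\eta+\lambda^2\eta/2}. \tag{8}
$$

Extend the proposal to continuous time by $z(t)=z_a+(t-t_a)X+W_{t-t_a}$, with $W$ a Brownian motion. Given the path up to time $t$, the anchor has mean $m_t(z(t))$. The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) then gives

$$
dz(t)=m_t(z(t))\,dt+dB_t,
$$

where $B$ is a Brownian motion in the filtration of $z$.

The function $Z$ solves $\partial_tZ+\frac12\nabla\!\cdot\!\nabla Z=0$. Taking the logarithm and then the gradient gives, coordinatewise,

$$
\partial_tm+\tfrac12\nabla\!\cdot\!\nabla m+(\nabla m)\,m=0.
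$$

For a fixed vector $V$, Itô's formula yields

$$
d\,m_t(z(t)+V)=\nabla m_t(z(t)+V)\,\Big[dB_t+\big(m_t(z(t))-m_t(z(t)+V)\big)\,dt\Big]. \tag{9}
$$

Let $\tau=t_{j(s)}$ if $s<\ell$, and $\tau=t_b$ otherwise. The event $\{s<\ell,\ j(s)=j\}$ says that $b>j$ and

$$
\sum_{a<i<j}|u_i|\le s<\sum_{a<i\le j}|u_i|.
$$

This event is determined at time $t_j$, and on it so are $\Gamma(s)$ and $\Gamma'(s)$. Hence $\tau\le t_b$ are stopping times, and we may apply (9) on $[\tau,t_b]$ with $V=\Gamma(s)$.

On $\{s<\ell\}$ we have $b-1>a$, and the block did not end at $b-1$. So (5) gives $\int_\tau^{t_b}\gamma^2\le A/n$ and $|V|\le L/n$. By (3) and (9), $\xi(s)$ is the sum of two terms:

- a stochastic integral with quadratic variation at most $(L/n)^2(A/n)=\eta$;
- a drift of absolute value at most $(L/n)\,|V|\,(A/n)\le\eta$.

The exponential martingale of the first term gives (8).

**Step 2: The error of one block.** Define

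$$
w=\mathbb E_s\xi,\qquad \bar w=\mathbb E_s\operatorname{clip}(\xi),\qquad \hat w=\mathbb E_s\hat\xi,
$$

where clipping is to $[-1,1]$. Averaging (7) over $J$ and the points $s_i$ shows that a proposal is accepted with probability $e^{\hat w-1}\ge e^{-2}$. The accepted block thus has law $\hat P\propto e^{\hat w}Q$, while $P=e^wQ$ by Proposition 2.1.

For a probability density $f$ and a nonnegative $g$, we have $\|f-g/\!\int\! g\|_1\le2\|f-g\|_1$. Hence

$$
\mathrm{TV}(\hat P,P)\le\mathbb E_Q|e^w-e^{\bar w}|+\mathbb E_Q|e^{\bar w}-e^{\hat w}|.
$$

Since $\bar w,\hat w\in[-1,1]$ and $|\bar w-\hat w|\le2L\kappa/n$, the second term is at most $6L\kappa/n$.

For the first term, use $|w-\bar w|\le\mathbb E_s(|\xi|-1)_+$. By Jensen's inequality and $\eta\le1$,

$$
|e^w-e^{\bar w}|\le e\,\big(e^{|w-\bar w|}-1\big)\le e\,\mathbb E_s\big[e^{(|\xi|-1)_+}-1\big]\le e\,\mathbb E_s\,e^{(|\xi|-1)/\eta}.
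$$

Applying (8) with $\lambda=\pm1/\eta$ bounds the expectation of the right side by $2e^2e^{-1/(2\eta)}$. Therefore

$$
\mathrm{TV}(\hat P,P)\le15\,e^{-1/(2\eta)}+6L\kappa/n\le\frac{\epsilon}{3n}. \tag{10}
$$

**Step 3: The number of blocks.** Fewer than $n$ accepted blocks end by the length condition in (5), because their index ranges $(a,b]$ are disjoint. Fewer than $2n$ end by the integral condition, because each grid cell lies in at most two of the intervals $[t_a,t_{b+1}]$. Including the last block, there are at most $3n-1$.

Block endpoints are stopping times. We may therefore couple SBS with the steered chain block by block, and (10) bounds the total error by $\epsilon$. The final draw adds no error.

**Step 4: The cost.** A trial uses at most $1+2J$ NFEs, which has mean 5, and succeeds with probability at least $e^{-2}$. By Wald's identity, a block costs at most $5e^2<37$ NFEs in expectation. The total is at most $37(3n-1)+1\le111n$.

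Every proposal is accepted with probability at least $e^{-2}$. So the expected number of steps proposed for a block is at most $e^2$ times the expected number accepted. Summing over blocks gives $O(T)$ controller evaluations.

Finally, $\big\lceil C\,(L^2A\log((2+L^2A)/\epsilon))^{1/3}\big\rceil$ satisfies the defining inequality of $n$ when $C$ is a large absolute constant. ∎

## C Proof of Proposition 2.3

We show by induction that, given $y_0,\dots,y_k$, the anchor before kick $k$ has law $\mu_{t_k,y_k}$. This holds for $k=0$.

On the event that the anchor is kept, its unnormalized law is

$$
e^{\langle u_k,x\rangle-M(u_k)}\mu_{t_k,y_k}(dx)=\lambda\,\mu_{t_k,y_k+u_k}(dx)
$$

for some $\lambda\le1$. The redraw supplies the remaining mass $(1-\lambda)\mu_{t_k,y_k+u_k}$. After the kick, the anchor therefore has law $\mu_{t_k,y_k+u_k}$. The next step is then the exact transition (1), after which the anchor has conditional law $\mu_{t_{k+1},y_{k+1}}$.

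The redraw probability is at most $M(u_k)-\langle u_k,X\rangle\le R|u_k|$. Summing over $k$ gives the cost bound. ∎

## D Proof of Proposition 3.1

Let $n$ be an even integer, chosen below, and put

$$
T=n+1,\qquad h=\frac L{12T},\qquad\omega=6e^{-h^2/128}.
$$

Our choices will make $h$ larger than any required absolute constant, and will ensure $\omega\le\kappa$ and $n\omega\le1/12$. Write $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^D$.

**Step 1: A family of priors with hidden directions.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\chi(s)=s\psi(s)$. Given unit vectors $v_1,\dots,v_n\in\mathbb R^D$, set $v_T=0$ and

$$
f_j(x)=c_0h^2\,\psi\Big(\frac{x^\parallel}h-4j\Big)\,\chi\Big(\frac{\langle v_j,x^\perp\rangle}h\Big),\qquad f=\sum_{j=1}^nf_j,\qquad p_v\propto e^{-|x|^2+f(x)}.
$$

The $f_j$ have disjoint supports. Thus $|f|\le H:=c_0h^2$, and $\|\nabla^2f\|\le1$ for a small absolute constant $c_0\le1/512$. Each $p_v$ is 1-strongly log-concave. Its posterior is

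$$
\mu_{t,y}\propto e^f\nu,\qquad\nu=N\Big(q,\frac I{2+t}\Big),\qquad q=\frac y{2+t}.
$$

*Comparison estimate.* Suppose that $g=f$ outside a set $E$ with $\nu(E)\le4e^{-h^2/16}$, and that $\int e^{4|g|}d\nu\le e^{4H}$. We claim that the normalized measures $e^f\nu$ and $e^g\nu$ differ by at most $\omega$, both in total variation and in their means.

Hölder's inequality gives $\|e^f-e^g\|_{L^2(\nu)}\le2e^H\nu(E)^{1/4}$. Both normalizing constants are at least $e^{-H}$, by Jensen's inequality. So the normalized densities differ in $L^2(\nu)$ by at most

$$
(e^H+e^{3H})\cdot2e^H\nu(E)^{1/4}\le\omega.
$$

Cauchy–Schwarz gives the claim, since every one-dimensional projection of $\nu$ has variance at most $1/2$. We apply this estimate twice.

*(i) One query sees one direction.* Let $j\in\{1,\dots,n\}$ minimize $|q^\parallel-4jh|$. Then $f=f_j$ wherever $|x^\parallel-q^\parallel|\le h$. So $\mu_{t,y}$ is within $\omega$, in total variation and in mean, of the *local measure* proportional to $e^{f_j}\nu$. The index $j$ depends only on the query.

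*(ii) Near a bump, the posterior is almost Gaussian.* Suppose that, for some $j\in\{1,\dots,T\}$,

$$
|q^\parallel-4jh|\le h/4\qquad\text{and}\qquad|\langle v_j,q^\perp\rangle|\le h/4. \tag{11}
$$

Let $g(x)=c_0h\langle v_j,x^\perp\rangle$. Then $f=g$ unless $|x^\parallel-q^\parallel|$ or $|\langle v_j,x^\perp-q^\perp\rangle|$ exceeds $h/4$. This exceptional set has $\nu$-measure at most $4e^{-h^2/16}$. Also,

$$
\int e^{4|g|}d\nu\le2e^{c_0h^2+4c_0^2h^2}\le e^{4H}.
$$

So $\mu_{t,y}$ is within $\omega$ in total variation of

$$
N\Big(q+\frac{c_0h\,(0,v_j)}{2+t},\ \frac I{2+t}\Big). \tag{12}
$$

**Step 2: The steered chain visits every bump.** Define the schedule and the kicks by

$$
\frac1{2+t_k}=\frac12-\frac k{6T},\qquad u_k=(2+t_k)\,(4h,0).
$$

Then $t_T=1$ and the length is at most $12hT=L$. Since $\Delta_k\ge(2+t_k)^2/(6T)$, the energy is at most $48h^2T^2=L^2/3$.

Let $q_k=y_k/(2+t_k)$, so each kick adds $(4h,0)$ to $q_k$. Define an *ideal chain* that uses (12), with index $j$, in place of the posterior in its $j$-th transition. Substitute into (1) and use

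$$
\frac{\Delta_{j-1}}{(2+t_{j-1})(2+t_j)}=\frac1{6T}.
$$

The ideal chain then satisfies

$$
q_j=q_{j-1}+(4h,0)+\frac{c_0h}{6T}(0,v_j)+\frac{G_j}{\sqrt{6T}}, \tag{13}
$$

with independent standard Gaussians $G_j$. Its clean sample is drawn from (12) with index $T$, which is $N(q_T,I/3)$.

In (13), the accumulated noise has variance at most $1/6$ in each direction. The accumulated perpendicular drift has norm at most $c_0h/6\le h/8$. So at each of the $T+1$ posterior draws, (11) fails with probability at most $4e^{-3h^2/64}\le\omega$. Coupling the draws one at a time gives, for the path and clean sample together,

$$
\mathrm{TV}(\text{steered chain},\text{ideal chain})\le2(T+1)\omega\le6n\omega. \tag{14}
$$

**Step 3: A cheap sampler misses half of the directions.** Let $\hat m$ be the mean of the local measure in (i). This is allowed because $\omega\le\kappa$. Suppose a sampler uses at most $n/8$ NFEs in expectation on every $p_v$. By Markov's inequality, it finishes within $n/2$ calls with probability at least $3/4$.

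Its *local run* receives samples from the local measures instead, and is aborted if it attempts more than $n/2$ calls. By (i), the two runs can be coupled to agree through these calls, except with probability at most $n\omega$. In particular, the local run finishes with probability at least $2/3$.

Draw $v_1,\dots,v_n$ independently and uniformly from the unit sphere. For a family of events $F_v$, let $\rho$ be the probability that the local run finishes with its output in $F_v$. Then

$$
\rho-n\omega\ \le\ \Pr[\text{sampler's output}\in F_v]\ \le\ \rho+\tfrac14+n\omega. \tag{15}
$$

Each call of the local run consults one $v_j$. Condition on its entire transcript, including the vectors consulted. At least $n/2$ vectors remain unconsulted, and they are still independent and uniform.

**Step 4: Proof of (a).** Let $\Lambda=\log(L/\epsilon)$. Let $n$ be the largest even integer with $T\le c_1(L^2\Lambda)^{1/3}$, where $c_1$ is a small absolute constant. With $\Phi$ the standard normal distribution function, define $\delta$ and $\theta$ by

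$$
\delta=\frac{c_0h}{\sqrt{6T}},\qquad n\,\Phi(-\theta)=8\epsilon.
$$

For $L\ge L_0$ we have $\sqrt L\le n\le L$. Since $\theta^2\sim2\log(n/\epsilon)$ as $n/\epsilon\to\infty$, it follows that $\theta\ge\sqrt\Lambda/2$. Moreover, using $\Lambda\le L^{2/5}$ for the second inequality,

$$
\delta\ge\frac{c_0}{30\,c_1^{3/2}\sqrt\Lambda},\qquad h^2\ge\frac{L^{2/3}\Lambda^{-2/3}}{144\,c_1^2}\ge\frac{\Lambda}{144\,c_1^2}.
$$

For small $c_1$ we obtain $\theta\delta\ge3$ and $\omega\le(\epsilon/L)^3$. In particular, $\omega\le\kappa$ and $n\omega\le\epsilon/14$.

For any path, define

$$
\zeta_j=\sqrt{6T}\,(q_j^\perp-q_{j-1}^\perp),\qquad C_j=\sqrt D\,\Big\langle v_j,\frac{\zeta_j}{|\zeta_j|}\Big\rangle,\qquad F_v=\Big\{\min_{j\le n}C_j\le-\theta\Big\}.
$$

If $\zeta_j=0$, use a fixed unit vector in place of $\zeta_j/|\zeta_j|$. We let $D\to\infty$ with all other parameters fixed.

*The steered chain.* In the ideal chain, $\zeta_j=\delta v_j+G_j^\perp$. So the law of $C_j$ does not depend on $v$, and it converges to $N(\delta,1)$. By (14) and a union bound, the steered chain gives $F_v$ probability at most

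$$
n\Phi(-\theta-\delta)+6n\omega+o(1)\le8\epsilon\,e^{-\theta\delta}+6n\omega+o(1)\le0.4\,\epsilon+6n\omega+o(1).
$$

*The sampler.* Given the transcript of a finished local run, the $C_j$ with unconsulted indices are independent. Each is distributed as $\sqrt D$ times one coordinate of a uniform unit vector, whatever path the sampler outputs. This law converges to $N(0,1)$. Since $\epsilon\le1/8$,

$$
\rho\ge\tfrac23\Big(1-(1-8\epsilon/n)^{n/2}\Big)-o(1)\ge\tfrac23\big(1-e^{-4\epsilon}\big)-o(1)\ge2\epsilon-o(1).
$$

By (15), the two probabilities of $F_v$, averaged over $v$, differ by at least

$$
1.6\,\epsilon-7n\omega-o(1)\ge1.1\,\epsilon-o(1).
$$

The $o(1)$ terms do not depend on the sampler. Fix $D$ so that this difference exceeds $\epsilon$. Then every sampler of cost at most $n/8$ has error above $\epsilon$ on some $p_v$, which proves (a).

**Step 5: Proof of (b).** Take $D=1$, so the $v_j$ are uniform signs. Let $n$ be the largest even integer with $T\le c_1L^{2/3}$. Then $h\ge L^{1/3}/(12c_1)$, so $\omega\le\exp(-L^{2/3})$ for small $c_1$.

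Put $\lambda=c_0h/(6T)$. By (13), the clean sample of the ideal chain satisfies $X^\perp\sim N(\lambda\sum_jv_j,\,1/2)$. Let

$$
F_v=\Big\{\Big|X^\perp-\lambda\sum_jv_j\Big|\le2\Big\}.
$$

By (14), the steered chain gives $F_v$ probability at least $1-2e^{-4}-6n\omega\ge0.96-6n\omega$.

Given the transcript of the local run, $\sum_jv_j$ contains at least $n/2$ independent uniform signs. Each of its values therefore has probability at most $\sqrt{2/n}$. At most $2/\lambda+1$ of these values put the output in $F_v$. Since $\lambda\sqrt n\ge c_0/(102\,c_1^{3/2})$, for small $c_1$ and large $L$ we get

$$
\rho\le(2/\lambda+1)\sqrt{2/n}\le\tfrac18.
$$

By (15), the two probabilities differ by at least $0.96-\frac38-7n\omega$, which exceeds $\frac12$ for large $L$. So every sampler of cost at most $n/8$ fails on some $p_v$. ∎

## E Proof of Proposition 3.2

Let $\mu^*_{t,y}$ and $m^*_t$ be the posterior and denoiser of $\pi^*$. Then $g_t:=\beta\nabla V_t=m_t^*-m_t$.

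**Step 1: Bounds on the control.** The measure $\mu=\mu_{t,y}$ is $(1+t)$-strongly log-concave. It therefore satisfies Talagrand's inequality (Otto and Villani, 2000):

$$
W_2^2(\mu^*,\mu)\le\frac{2}{1+t}\,\mathrm{KL}(\mu^*\|\mu).
$$

By Jensen's inequality and the Lipschitz bound on $r$,

$$
\mathrm{KL}(\mu^*\|\mu)\le\beta\,(\mathbb E_{\mu^*}r-\mathbb E_\mu r)\le\beta\,W_2(\mu^*,\mu).
$$

Combining the two gives

$$
|g_t|\le W_2(\mu^*,\mu)\le\frac{2\beta}{1+t},\qquad\mathrm{KL}(\mu^*\|\mu)\le\frac{2\beta^2}{1+t},\qquad\|\nabla m_t^*\|\le(1+2\beta)^2. \tag{16}
$$

The last bound holds because the standard deviation of a unit projection changes by at most $W_2$.

Choose $S=t_T$ with $1+S=16\beta^2/\epsilon^2$. By Pinsker's inequality, using $\mu_{S,y}$ in place of $\mu^*_{S,y}$ for the final draw costs at most $\epsilon/4$ in total variation.

**Step 2: A fine schedule.** Take a uniform schedule on $[0,S]$ with mesh $\Delta\le1$, and kicks $u_k=\Delta\,g_{t_k}(y_k)$. The resulting steered chain is the restriction to the grid of the continuous process whose drift on $[t_k,t_{k+1}]$ is

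$$
m_t\big(y(t)+(t_{k+1}-t)\,g_{t_k}(y_k)\big)+g_{t_k}(y_k).
$$

The DDPM process of $\pi^*$ has drift $m_t+g_t$. Along that process, the Itô computation behind (9) gives

$$
dg_t=(\nabla m_t^*-\nabla m_t)\,dB_t-(\nabla m_t)\,g_t\,dt.
$$

By (16) and $\gamma\le1$, the difference of the two drifts is bounded and has mean square $O(\beta^4d\Delta)$. Girsanov's theorem bounds the KL divergence between the two processes by $O(S\beta^4d\Delta)$. Choosing $\Delta$ of order $\epsilon^2/(S\beta^4d)$, with a small constant, makes their total variation distance at most $\epsilon/4$.

**Step 3: Applying SBS.** For every such mesh, (16) bounds the length of the control by $L=2\beta(1+\log(1+S))$, and $A\le1$. Proposition 2.2, with error $\epsilon/2$, gives total error $\epsilon$ with

$$
O\Big(\big(L^2\log(L/\epsilon)\big)^{1/3}\Big)=O\big(\beta^{2/3}\log(2\beta/\epsilon)\big)
$$

expected NFEs. The dimension affects only the mesh, and hence only the number of controller evaluations. ∎
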